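# A SHORT PROOF OF THE RISK BOUND FOR DIFFERENCE-BASED VARIANCE ESTIMATION IN A NON-STATIONARY SPATIAL MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yang and Zhu (2015) estimate the variance function of a scaled Brownian motion, observed with measurement error, by smoothing squared differences. This paper gives a short proof of their main risk bound, which takes the error variance to be known and of order $O(n^{-\alpha})$, $\alpha>1/2$. The proof computes no covariance between differences. The theorem was stated for every smoothness index $\beta>0$, and it is false in that generality. We prove its bias and variance bounds for $\beta\ge1$, consistency for $\beta>1/2$, and its mean squared error rates for $\beta$ at or above an explicit threshold that never exceeds $0.641$. One example shows that none of these three ranges can be enlarged. The same argument gives asymptotic normality above the threshold, under natural conditions on the bandwidth and the error variance.

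*Key words and phrases:* Difference-based estimator, heteroscedasticity, independent increments, local polynomial regression, rates of convergence, variance function.

## 1. Introduction

The variability of spatial data often changes with location, and must often be estimated from a single realization. Available methods include local likelihood (Anderes and Stein (2011)) and smoothing of squared differences (Yang and Zhu (2015); Kim and Zhu (2016)). The second approach comes from nonparametric regression, where its theory was developed by Brown and Levine (2007) and Wang et al. (2008), among others. In that setting distant differences are independent, which keeps the analysis short. For spatial data they are generally dependent.

We consider the model of Yang and Zhu (2015),

$$Z_i=\sigma(x_i)W(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\ldots,n. \tag{1.1}$$

Here $\sigma$ is a positive function on $[0,1]$ and $W$ is a standard Brownian motion. The $\epsilon_i$ are independent $N(0,\sigma_\epsilon^2)$ variables, independent of $W$, and $\sigma_\epsilon^2$ may depend on $n$.

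The main result of that paper, its Theorem 1, bounds the bias and variance of a local polynomial estimator of $\sigma^2(x)$ when $\sigma_\epsilon^2$ is known. The argument there expands the moments of the differences using derivatives of $\sigma$, and passes to their squares through the Gaussian identity $\operatorname{Cov}(X^2,Y^2)=2\operatorname{Cov}(X,Y)^2$. Asymptotic normality is then obtained from a limit theorem of Peligrad and Utev (1997). Kim and Zhu (2016) also expand pairwise covariances, in a related model with $\beta\ge2$.

Our proof avoids these expansions. We write each difference as a new part, which is independent of everything two or more steps back, plus a small multiple of the current value of $W$. Squaring expresses the estimator as a sum of four terms. The first is handled by Taylor's theorem, the next two by orthogonality, and the last by the triangle inequality. All the long-range correlation is in the last term, which is already small enough without any cancellation.

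The ingredients are familiar. Munk and Schmidt-Hieber (2010, Appendix A.1) split the increments in this model by the product rule, for a spectral estimator, and a similar splitting appears in Yang and Zhu (2015, Section 2.1). Both evaluate $W$ at the right endpoint. We use the left endpoint, as is customary in high-frequency statistics (Jacod and Protter (2012)), because the two parts are then independent. Our bound for the orthogonal terms is the one Brown and Levine (2007) use for finitely dependent summands. Normality is proved by the classical diagonalization of a Gaussian quadratic form; see Bégyn (2007) and Viitasaari (2015).

The decomposition also shows that the published theorem needs a correction. When $\sigma^2$ has smoothness $\beta<1$, the last term can be of order $n^{1-2\beta}$, and the published bounds omit it. We prove a bound valid for all $\beta>0$, deduce the published statements from it where they are true, and give a counterexample in the remaining ranges.

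Section 2 defines the estimator, and Section 3 states the results. The proofs are in Section 4, where Section 4.1 contains the whole proof of the main theorem. Section 5 discusses their scope.

## 2. Methodology

### 2.1. Difference-based kernel estimator

Fix $x\in[0,1]$ and a bandwidth $\lambda\in[1/n,1]$, and let $D_i=Z_{i+1}-Z_i$. The estimator is

$$\hat\sigma^2_\lambda(x)=\sum_{i=1}^{n-1}w_i\,n\,(D_i^2-2\sigma_\epsilon^2). \tag{2.1}$$

We use only the weight properties on which Yang and Zhu (2015, Section 2.1 and Supplement S1) rely: for some integer $p\ge 0$ and constant $C_0$,

$$\begin{gathered}\sum_i w_i=1,\qquad \sum_i w_i(x_i-x)^j=0\quad(1\le j\le p),\\ |w_i|\le \frac{C_0}{n\lambda},\qquad w_i=0\ \text{ if } |x_i-x|>\lambda .\end{gathered} \tag{2.2}$$

At most $3n\lambda$ weights are nonzero. Hence, with the Cauchy–Schwarz inequality for the lower bound,

$$\sum_i|w_i|\le 3C_0,\qquad \frac1{3n\lambda}\le\sum_i w_i^2\le\frac{3C_0^2}{n\lambda}. \tag{2.3}$$

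### 2.2. Local polynomial weights

For completeness we recall why local polynomial regression gives such weights (see also Tsybakov (2009, Section 1.6)). Let the kernel $K\ge0$ have support $[-1,1]$ and be continuous there. Put $u_i=(x-x_i)/\lambda$, $\phi(u)=(1,u,\ldots,u^p)^T$ and $e=(1,0,\ldots,0)^T$. The fit of degree $p$ has weights

$$w_i=\frac{K(u_i)\,e^TG_n^{-1}\phi(u_i)}{n\lambda},\qquad G_n=\frac1{n\lambda}\sum_iK(u_i)\phi(u_i)\phi(u_i)^T .$$

The moment conditions in (2.2) are the identity $\sum_iw_i\phi(u_i)^T=e^T$.

If $\lambda\to0$ and $n\lambda\to\infty$, the Riemann sum $G_n$ tends to the positive definite matrix $G=\int_JK\phi\phi^T$. Here $J=[-1,1]$ for $0<x<1$, $J=[-1,0]$ for $x=0$, and $J=[0,1]$ for $x=1$. So $n\lambda w_i=L(u_i)+o(1)$ uniformly in $i$, where $L=K\,e^TG^{-1}\phi$. Thus (2.2) holds for large $n$, and

$$n\lambda\sum_iw_i^2\to\nu,\qquad n\lambda\sum_iw_iw_{i+1}\to\nu,\qquad \nu=\int_JL^2>0. \tag{2.4}$$

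## 3. Theoretical Results

**Definition 1.** Let $\ell$ be the largest integer less than $\beta>0$. The class $C_\beta^+(M,\delta)$ consists of the functions $g\ge\delta>0$ on $[0,1]$ with $|g^{(k)}|\le M$ for $0\le k\le\ell$ and $|g^{(\ell)}(y)-g^{(\ell)}(z)|\le M|y-z|^{\beta-\ell}$.

Each function in the class of Yang and Zhu (2015) belongs to this one for suitable $M$ and $\delta$. Set

$$\gamma=\min(\beta,1),\qquad r=n^{1-2\gamma},\qquad v=\frac{1+n\sigma_\epsilon^2}{\sqrt{n\lambda}} .$$

For $\alpha>1/2$, also set

$$\theta=\min(1,2\alpha-1),\qquad \beta_\theta=\frac{\theta+\sqrt{\theta^2+16}}{8},$$

so that $1/2<\beta_\theta\le(1+\sqrt{17})/8<0.641$.

**Theorem 1.** *In model* (1.1), *let $\sigma^2\in C_\beta^+(M,\delta)$ with $\beta>0$, and let the weights satisfy* (2.2) *with $p\ge\ell$. Then, for every $x\in[0,1]$,*

$$\big|E\hat\sigma^2_\lambda(x)-\sigma^2(x)\big|\le C(\lambda^\beta+r),\qquad \operatorname{Var}\hat\sigma^2_\lambda(x)\le C(v^2+r^2), \tag{3.1}$$

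*where $C$ depends only on $M$, $\delta$ and $C_0$. In particular, if $\sigma_\epsilon^2=O(n^{-\alpha})$ with $\alpha>1/2$, the following hold.*

(a) *If $\beta\ge1$, the bias is $O(\max(n^{-1},\lambda^\beta))$ and the variance is $O((n\lambda)^{-1}\max(1,n^{2-2\alpha}))$.*

(b) *If $\beta>1/2$, $\lambda\to0$ and $n^\theta\lambda\to\infty$, the estimator is consistent in mean square.*

(c) *If $\beta\ge\beta_\theta$ and $\lambda\asymp n^{-\theta/(1+2\beta)}$, both bounds in* (a) *hold, and the mean squared error is $O(n^{-2\theta\beta/(1+2\beta)})$.*

**Remark 1.** The bandwidth in (c) balances the two bounds in (a). The resulting rate is $n^{-2\beta/(1+2\beta)}$ for $\alpha\ge1$, and $n^{-(2\alpha-1)2\beta/(1+2\beta)}$ for $1/2<\alpha<1$. Parts (a)–(c) are therefore the conclusions of Theorem 1 of Yang and Zhu (2015), and for $\beta\ge1$ that theorem is recovered in full.

**Theorem 2.** *Under the assumptions of* (3.1), *suppose that $n\lambda\to\infty$ and $r=o(v)$; the latter is automatic when $\beta\ge1$. Then*

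$$\frac{\hat\sigma^2_\lambda(x)-E\hat\sigma^2_\lambda(x)}{\{\operatorname{Var}\hat\sigma^2_\lambda(x)\}^{1/2}}\to^d N(0,1).$$

*In particular, take the weights of Section* 2.2, *and let $\sigma_\epsilon^2=O(n^{-\alpha})$ with $\alpha>1/2$, $\beta>\beta_\theta$, and $\lambda\sim c\,n^{-\theta/(1+2\beta)}$ with $c>0$. If $\alpha\le1$, assume also that $n^\alpha\sigma_\epsilon^2\to\kappa$, with $\kappa>0$ when $\alpha<1$. Then the bias $b_n$ is $O(\lambda^\beta)$, and*

$$n^{\theta\beta/(1+2\beta)}\{\hat\sigma^2_\lambda(x)-\sigma^2(x)-b_n\}\to^dN(0,\nu\omega/c),$$

*where $\omega=2\sigma^4(x)$ for $\alpha>1$, $\omega=2\{\sigma^2(x)+2\kappa\}^2+4\kappa^2$ for $\alpha=1$, and $\omega=12\kappa^2$ for $\alpha<1$.*

**Remark 2.** The second statement is Theorem 2 of Yang and Zhu (2015), for $\beta>\beta_\theta$, with the limiting variance identified. Some condition like the one on $\kappa$ is needed. The bound $O(n^{-\alpha})$ allows $\sigma_\epsilon^2=0$, and for $\alpha<1$ the limit would then be degenerate.

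**Theorem 3.** *Let $0<\beta<1$. There is a function $\sigma^2\in C^+_\beta(M,\delta)$, for suitable $M$ and $\delta$, such that the following hold along the sequence $n=2^{k^2}$, for every $x\in(0,1]$, every $\lambda\to0$, and all weights satisfying* (2.2).

(a) *If $\lambda^\beta=o(r)$, then $E\hat\sigma^2_\lambda(x)-\sigma^2(x)\sim xr$.*

(b) *If $v=o(r)$, then $r^{-1}\{\hat\sigma^2_\lambda(x)-E\hat\sigma^2_\lambda(x)\}\to W(x)^2-x$ in $L^2$.*

**Remark 3.** Neither occurrence of $r$ in (3.1) can be removed, and the three ranges of $\beta$ in Theorem 1 are exact. Indeed, let $\sigma_\epsilon^2=O(n^{-\alpha})$ with $\alpha>1/2$.

- If $\beta<1$ and $\lambda=(\log n)/n$, part (a) of Theorem 3 contradicts the bias bound $O(\max(n^{-1},\lambda^\beta))$.
- If $\beta\le1/2$, $\lambda\to0$ and $n^\theta\lambda\to\infty$, both parts apply. The error divided by $r\ge1$ tends to $W(x)^2$, so the estimator is inconsistent.
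- If $\beta<\beta_\theta$ and $\lambda\asymp n^{-\theta/(1+2\beta)}$, both parts again apply. The mean squared error is asymptotic to $3x^2n^{2-4\beta}$, which is of larger order than the published rate, and the limit law is not normal.

## 4. Proofs

Write $\sigma_i=\sigma(x_i)$, $W_i=W(x_i)$ and $t=n\sigma_\epsilon^2$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable, and $C$ is a constant that may change from line to line.

### 4.1. Proof of Theorem 1

Split each difference as $\sqrt n\,D_i=A_i+B_i$, where

$$A_i=\sqrt n\,\{\sigma_{i+1}(W_{i+1}-W_i)+\epsilon_{i+1}-\epsilon_i\},\qquad B_i=\sqrt n\,(\sigma_{i+1}-\sigma_i)W_i .$$

Both parts are centered normal variables. Since $|\sigma_{i+1}^2-\sigma_i^2|\le Mn^{-\gamma}$ and $\sigma^2\ge\delta$,

$$a_i:=EA_i^2=\sigma_{i+1}^2+2t\le C(1+t),\qquad EB_i^2\le Cr .$$

Squaring and substituting in (2.1) gives

$$\hat\sigma_\lambda^2(x)=\underbrace{\sum_iw_i\sigma_{i+1}^2}_{m}+\underbrace{\sum_iw_i(A_i^2-a_i)}_{T}+\underbrace{2\sum_iw_iA_iB_i}_{U}+\underbrace{\sum_iw_iB_i^2}_{R}. \tag{4.1}$$

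*The term $m$.* The weights reproduce the Taylor polynomial of $\sigma^2$ of degree $\ell$ at $x$, whose remainder is at most $M\lambda^\beta$ on their support. Replacing $\sigma_i^2$ by $\sigma_{i+1}^2$ costs at most $Mn^{-\gamma}\le Mr$ in each summand. By (2.3),

$$|m-\sigma^2(x)|\le C(\lambda^\beta+n^{-\gamma})\le C(\lambda^\beta+r). \tag{4.2}$$

*The terms $T$ and $U$.* The variable $A_i$ is independent of $(A_1,\ldots,A_{i-2},B_1,\ldots,B_i)$. So for either choice $\xi_i=A_i^2-a_i$ or $\xi_i=A_iB_i$, we have $E\xi_i=0$, and $E\xi_i\xi_j=0$ when $|i-j|\ge2$. Bounding the adjacent products by $2|yz|\le y^2+z^2$ gives $\|\sum_iw_i\xi_i\|^2\le3\sum_iw_i^2E\xi_i^2$. By (2.3),

$$\|T\|^2\le6\sum_iw_i^2a_i^2\le Cv^2,\qquad \|U\|^2\le12\sum_iw_i^2a_iEB_i^2\le \frac{C(1+t)r}{n\lambda}\le Cvr. \tag{4.3}$$

*The term $R$.* By the triangle inequality,

$$\|R\|\le\sum_i|w_i|\,\|B_i^2\|=\sqrt3\sum_i|w_i|\,EB_i^2\le Cr. \tag{4.4}$$

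The bias equals $m-\sigma^2(x)+ER$, and the standard deviation is at most $\|T\|+\|U\|+\|R\|\le C(v+r)$. This proves (3.1).

If $\sigma_\epsilon^2=O(n^{-\alpha})$, then $v^2=O((n\lambda)^{-1}\max(1,n^{2-2\alpha}))=O(n^{-\theta}/\lambda)$. Part (a) follows because $r=1/n$ when $\beta\ge1$. Part (b) follows because $r\to0$ when $\beta>1/2$. In (c), both $\lambda^{2\beta}$ and $n^{-\theta}/\lambda$ have order $n^{-2\theta\beta/(1+2\beta)}$. The term $r^2$ is of no larger order exactly when $2\gamma-1\ge\theta\beta/(1+2\beta)$. This always holds for $\beta\ge1$. For $\beta<1$ it reads $4\beta^2-\theta\beta-1\ge0$, that is, $\beta\ge\beta_\theta$. ∎

### 4.2. Proof of Theorem 2

By (4.3) and (4.4), $\|U+R-ER\|=o(v)$. For the first statement it is therefore enough to show that $\|T\|\ge v/C$ and that $T/\|T\|\to^d N(0,1)$.

The covariance matrix $\Gamma$ of $(A_i)$ is tridiagonal, with diagonal entries $a_i$ and adjacent entries $-t$. Let $\Omega=\operatorname{diag}(w_i)$, and let $\mu_k$ be the eigenvalues of $\Gamma^{1/2}\Omega\Gamma^{1/2}$. Then $T$ has the law of $\sum_k\mu_k(\zeta_k^2-1)$, with $\zeta_k$ independent standard normal variables. Consequently

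$$\|T\|^2=2\sum_k\mu_k^2=2\operatorname{tr}\{(\Omega\Gamma)^2\}=2\sum_iw_i^2a_i^2+4t^2\sum_iw_iw_{i+1}. \tag{4.5}$$

Since $a_i\ge2t$ and $|\sum_i w_iw_{i+1}|\le\sum_i w_i^2$, the right side is at least $\sum_iw_i^2a_i^2$. This is at least $v^2/C$, by (2.3) and $a_i\ge\delta+2t$.

The spectral norm of $\Gamma$ is at most its largest absolute row sum, so $\max_k|\mu_k|\le C(1+t)/(n\lambda)$. Hence

$$\frac{\sum_k\mu_k^4}{(\sum_k\mu_k^2)^2}\le\frac{\max_k\mu_k^2}{\sum_k\mu_k^2}\le\frac C{n\lambda}\to0,$$

and Lyapunov's central limit theorem applies.

Under the assumptions of the second statement, $v\asymp\lambda^\beta\asymp n^{-\theta\beta/(1+2\beta)}$, and $\beta>\beta_\theta$ gives $r=o(v)$. Thus $b_n=O(\lambda^\beta)$ by (3.1). On the support of the weights, $a_i=\sigma^2(x)+2t+o(1)$ uniformly. So (2.4) and (4.5) yield

$$\|T\|^2\sim\frac{\nu\,[\,2\{\sigma^2(x)+2t\}^2+4t^2\,]}{n\lambda}\sim\frac{\nu\omega}{c}\,n^{-2\theta\beta/(1+2\beta)},$$

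which identifies the limiting variance. ∎

### 4.3. Proof of Theorem 3

We use a lacunary series of Weierstrass type (see Hardy (1916)). With $n_k=2^{k^2}$, let

$$\sigma(y)=1+\sum_{k\ge1}n_k^{-\beta}\sin^2(\pi n_ky/2).$$

This function is bounded and at least $1$. For $d=|y-z|>0$, the $k$th term changes by at most $n_k^{-\beta}\min(1,2n_kd)$ between $y$ and $z$. Therefore

$$|\sigma(y)-\sigma(z)|\le2d\sum_{2^j\le1/d}2^{j(1-\beta)}+\sum_{2^j>1/d}2^{-j\beta}\le Cd^\beta,$$

and $\sigma^2\in C_\beta^+(M,1)$ for some $M$.

Take $n=n_k$. On the grid $x_i=i/n$, the terms after the $k$th vanish, and the $k$th term alternates between $0$ and $n^{-\beta}$. Between neighboring grid points, the earlier terms together change by at most

$$\frac2n\sum_{j<k}n_j^{1-\beta}\le Cn^{-\beta}\Big(\frac{n_{k-1}}{n_k}\Big)^{1-\beta}=o(n^{-\beta}).$$

Hence $B_i^2=\{1+o(1)\}\,rW_i^2$, where the $o(1)$ is deterministic and uniform in $i$.

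For $|x_i-x|\le\lambda$, the Cauchy–Schwarz inequality gives $\|W_i^2-W(x)^2\|\le C\sqrt\lambda$. The weights sum to one and $\sum_i|w_i|\le3C_0$, so

$$R/r\to W(x)^2\ \text{ in }L^2,\qquad ER/r\to x .$$

Part (a) now follows from (4.1) and the first inequality in (4.2), since $n^{-\beta}=o(r)$. Part (b) follows from (4.1) and (4.3), which give $\|T\|+\|U\|=o(r)$ when $v=o(r)$. ∎

## 5. Discussion

Near $x$, a rough scale function acts like an unknown mean function $W(x)\sigma(\cdot)$. The term $R$ is thus the counterpart of the mean effect studied by Wang et al. (2008). Here it is multiplied by $n$, because Brownian increments are small. A term of the same form as $r^2$ appears in a bound of Munk and Schmidt-Hieber (2010, Remark 2) for estimating the noise variance.

The proof of Theorem 1 uses normality of the errors only to bound $EA_i^4$. That theorem therefore also holds for independent centered errors with variance $\sigma_\epsilon^2$ and $E\epsilon_i^4\le C_1\sigma_\epsilon^4$, with $C$ then depending on $C_1$ as well.

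We have taken $\sigma_\epsilon^2$ to be known, as in Theorems 1 and 2 of Yang and Zhu (2015). Substituting an estimate $\tilde\sigma_\epsilon^2$ shifts (2.1) by exactly $-2n(\tilde\sigma_\epsilon^2-\sigma_\epsilon^2)$. The limits in Theorem 2, with the same centering and scaling, therefore persist whenever this shift is $o_p(v)$. That paper handles its plug-in estimator in the same way.

We do not re-examine the results of Yang and Zhu (2015) on the modified likelihood estimator or on kriging, and we do not treat the limit law at $\beta=\beta_\theta$. Theorem 3 concerns the estimator (2.1) only, and does not exclude better estimators for small $\beta$.
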